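\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Strong Laws for $u$-statistics of $k$-wise Independent Observations: Application to Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how much independence Hoeffding's strong law for $u$-statistics requires. The law holds for all integrable kernels of order $p$ and all $k$-wise independent, identically distributed observations if and only if $k\geq 2p$. For $p<k<2p$ the sharp moment condition is $L\log L$. For $k=p$ the weak law survives, but the strong law fails even for indicator kernels, and we find the sharp regularity condition that restores it. For $p=2$ and $k=3$ we give a necessary and sufficient condition on an integrable kernel, in terms of a transport problem with a capacity constraint. Strong laws for $m$-out of-$n$ bootstrap $u$-statistics follow.
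\end{abstract}

\section{Introduction}\label{sec 1}
The aim of this paper is to find the analogue for $u$-statistics of Etemadi's theorem \cite{Etemadi}, according to which the strong law for the sample mean needs only pairwise independence. The question is prompted by Cs\"{o}rg\H{o} and Nasari \cite{CN}. In their Theorem 2.3 and Remark 2.4 they state a strong law for randomly weighted arrays, and so for $u$-statistics, that would do without both the independence and the $L\log L$ moment in Etemadi's theorem for arrays. That statement cannot hold in full generality (cf. Remark \ref{rem CN}). It does, however, lead one to ask how much of the independence of the observations can be given up, and at what price in terms of the kernel.

For kernels of order $2$ the answer is as follows. If every four observations are independent, there is no price. If every three are independent, the price is exactly an $L\log L$ moment (cf. Theorems \ref{thm positive} and \ref{thm negative}), and we can also say precisely which integrable kernels obey the law (cf. Theorem \ref{thm criterion}). If only every two are independent, no moment condition is enough, and a Dini type condition takes its place (cf. Theorem \ref{thm Dini}). For kernels of order $p$ and $k$-wise independent observations, the three regimes are $k\geq 2p$, $p<k<2p$ and $k=p$. The middle one is empty for the sample mean.

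Section \ref{sec 2} contains the results for kernels of any order. The necessary and sufficient condition for order $2$ is given in Section \ref{sec 3}, and the application to the bootstrap in Section \ref{sec 4}. Section \ref{sec 5} describes what remains open. All proofs are collected in Section \ref{sec 6}.

\section{Laws of large numbers under $k$-wise independence}\label{sec 2}
The strong law for $u$-statistics of i.i.d. observations is due to Hoeffding \cite{Hoeffding}, and Berk \cite{Berk} derived it from the reverse martingale theorem. Necessary and sufficient conditions for nonnegative or symmetrized kernels under general normalizations were found, again for i.i.d. observations, by Zhang \cite{Zhang} and by Lata{\l}a and Zinn \cite{LZ}. Stationary observations were studied by Aaronson \emph{et al.} \cite{Aaronson}, Arcones \cite{Arcones}, and Dehling \emph{et al.} \cite{DGV}, whose almost sure results rest on mixing or on continuity of the kernel. The counterexamples of \cite{DGV} use kernels supported on null sets of the product measure. In our setting every summand has exactly the law that it has in the i.i.d. case, so that obstruction is absent. We know of no earlier study of the amount of independence that the strong law for $u$-statistics requires.

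Let $(S,\mathcal S,\mu)$ be a probability space. By a \emph{$k$-wise independent sample} we mean a sequence $X_1,X_2,\ldots$ any $k$ of whose terms have joint law $\mu^k$. Throughout, $p\geq2$, and a \emph{kernel} of order $p$ is a symmetric function $h:S^p\to\mathbb R$ that is $\mu^p$-\emph{integrable}. Integrals and norms are taken with respect to the appropriate power of $\mu$, and $\theta=\int h$. For a function $f$ of $p$ variables, symmetric or not, put
\[
U_n(f)=\frac{(n-p)!}{n!}\sum f(X_{i_1},\ldots,X_{i_p}),
\]
where the sum is over all $p$-tuples of distinct indices in $\{1,\ldots,n\}$. The \emph{sections} of a kernel $g$ are
\[
g_r(x_1,\ldots,x_r)=\int g(x_1,\ldots,x_p)\,d\mu(x_{r+1})\cdots d\mu(x_p),\qquad 0\leq r\leq p,
\]
and those of $|h|$ are denoted by $H_r$. We write $f\in L\log L$ when $\int|f|\log^+|f|<\infty$.

\begin{thm}\label{thm positive}
Let $h$ be a kernel of order $p$. Then $U_n(h)\to\theta$ a.s. in each of the following cases:\\
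(a) the sample is $2p$-wise independent;\\
(b) the sample is $(p+1)$-wise independent and $h\in L\log L$.
\end{thm}

Theorem \ref{thm positive} is the easy direction. It combines Etemadi's argument with truncation of the sections, a device familiar from the i.i.d. theory (cf. \cite{LZ}). The next result shows that neither the number $2p$ in (a) nor the moment in (b) can be reduced. The failure is not confined to specially built kernels.

\begin{thm}\label{thm negative}
Let $h$ be any kernel of order $p$ such that $H_{p-1}\in L\log L$ and $h\notin L\log L$. Then there is a $(2p-1)$-wise independent sample for which
\[
\limsup_{n\to\infty}|U_n(h)|=\infty\quad a.s.
\]
Consequently, if $p<k<2p$ and $H_{p-1}\in L\log L$, then $U_n(h)\to\theta$ a.s. for every $k$-wise independent sample if and only if $h\in L\log L$.
\end{thm}

\begin{remark}\label{rem example}
Let $\mu$ be uniform on $[0,1)$. The section $H_{p-1}$ is constant for every kernel of the form $\ell(x_1+\cdots+x_p \bmod 1)$. Hence every integrable law outside $L\log L$ is the law of a kernel to which Theorem \ref{thm negative} applies. Another example with a bounded section is
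\[
h(x,y)=\frac{1}{|x-y|\log^2(e/|x-y|)},\qquad x\neq y.
\]
Its $u$-statistics converge for every $4$-wise independent sample, and are a.s. unbounded for some $3$-wise independent one.
\end{remark}

\begin{remark}\label{rem CN}
Theorem 2.3 of \cite{CN} asserts the strong law for every symmetric array $\epsilon_{ij}X_{ij}$ with identically distributed, integrable entries. An array whose entries all equal one nonconstant random variable shows that a further hypothesis is needed. The proof uses exchangeability for the reverse martingale, and independence for the Hewitt--Savage law. For weights $\epsilon_{ij}=e(Y_i,Y_j)$ and data $X_{ij}=h(X_i,X_j)$, our results, applied to the pairs $(X_i,Y_i)$, identify a hypothesis that repairs it. The assertion is true if these pairs form a $4$-wise independent sample, and false in general if they form a $3$-wise independent one.
\end{remark}

We turn to $k=p$, the least value of $k$ that determines the law of the summands. For $M\geq1$, let $\mathcal G_M$ be the set of kernels that are constant on all products of cells of some partition of $S$ whose cells have measure at least $1/M$. Put
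\[
d(h,M)=\inf\{\|h-g\|_1:\ g\in\mathcal G_M\}.
\]

\begin{thm}\label{thm Dini}
(a) For every kernel $h$ of order $p$ and every $p$-wise independent sample, $E|U_n(h)-\theta|\to0$.\\
(b) If, in addition,
\begin{equation}\label{Dini}
\sum_{j\geq1}d(h,2^j)<\infty,
\end{equation}
then $U_n(h)\to\theta$ a.s.\\
(c) Let $\mu$ be uniform on $[0,1)$, and let $\varepsilon_1\geq\varepsilon_2\geq\cdots>0$ satisfy $\sum\varepsilon_j=\infty$. Then there are a $\{0,1\}$-valued kernel $h$ of order $p$ with $d(h,2^j)\leq\varepsilon_j$ for all $j$, and a $p$-wise independent sample, such that $\limsup_n U_n(h)>\theta$ a.s.
\end{thm}

\begin{remark}
On $[0,1)$, averaging over dyadic cubes shows that (\ref{Dini}) follows from the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$ on the $L^1$ modulus of continuity $\omega$ of $h$. Part (c) is related to a classical problem. If $A$ and $B$ are independent and uniform, then $X_i=A+iB \bmod 1$ is a pairwise independent sample, and for $h(x,y)=\ell(x-y)$ its $u$-statistics are second order Ces\`aro means of the sequence $\ell(iB)$. Convergence of the averages of this sequence is the subject of Khinchin's conjecture, which Marstrand \cite{Marstrand} disproved for an indicator function $\ell$.
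\end{remark}

\section{A necessary and sufficient condition under triplewise independence}\label{sec 3}
The assumption on the section in Theorem \ref{thm negative} cannot be omitted. For instance, the kernel $f(x)+f(y)$ obeys the strong law for every integrable $f$, by Etemadi's theorem. Thus it matters not only how large a kernel is, but also where its large values lie. For $p=2$ we now describe this exactly. For a kernel $g\geq0$ of order $2$, let
\begin{equation}\label{delta}
\delta(g,n)=\inf_{u\geq0,\ \int u\leq n}\ \iint\big(g(x,y)\wedge n^2-u(x)-u(y)\big)^+d\mu(x)\,d\mu(y).
\end{equation}
The minimization in (\ref{delta}) is dual to a transport problem in which the density of the transport plan is bounded. We refer to Korman and McCann \cite{KM} for problems of this kind.

\begin{thm}\label{thm criterion}
For a kernel $h$ of order $2$ the following are equivalent:\\
(i) $U_n(h)\to\theta$ a.s. for every $3$-wise independent sample;\\
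(ii) $P(\sup_n|U_n(h)|<\infty)>0$ for every $3$-wise independent sample;\\
(iii) the kernel satisfies
\begin{equation}\label{criterion}
\sum_{j\geq1}\delta(|h|,2^j)<\infty.
\end{equation}
\end{thm}

Here is why a transport problem appears. Triplewise independence fixes the joint law of two summands that share an observation, but not that of two summands on disjoint pairs. A sample can therefore, with small probability, contain a whole matching of pairs on which $h$ is large. A transport plan describes such a matching. The bound on its density reflects the fact that each single pair must still have law $\mu^2$.

A convenient sufficient condition results from taking $u$ proportional to a fixed function.

\begin{corollary}\label{cor entropy}
Suppose that, for some integrable $f>0$,
\[
\iint|h(x,y)|\,\log^+\frac{|h(x,y)|}{(f(x)+f(y))^2}\,d\mu(x)\,d\mu(y)<\infty.
\]
Then $U_n(h)\to\theta$ a.s. for every $3$-wise independent sample.
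\end{corollary}

This covers $L\log L$, on taking $f=1$. It also covers every kernel with $|h(x,y)|\leq f(x)f(y)$ for some integrable $f$, with no logarithmic moment.

\section{Consistency of bootstrap $u$-statistics}\label{sec 4}
Let $p=2$ and $m=m(n)$, and let $(w_1^{(n)},\ldots,w_n^{(n)})$ be multinomial with parameters $(m;1/n,\ldots,1/n)$. The $m$-out of-$n$ bootstrap $u$-statistic of \cite{CN} is
\[
U^*_{n,m}=\frac{1}{m(m-1)}\sum_{1\leq i\neq j\leq n}w_i^{(n)}w_j^{(n)}h(X_i,X_j).
\]
Corollaries 3.1 and 3.2 of \cite{CN} concern its convergence in probability for i.i.d. and for absolutely regular observations. Our results give almost sure convergence for $k$-wise independent ones. The weights for different $n$ may depend on one another, and on the sample, in any way.

\begin{corollary}\label{cor bootstrap}
Let $h$ be a kernel of order $2$, and let $m/(n\log n)\to\infty$.\\
(a) We have $U^*_{n,m}\to\theta$ a.s. if the sample is $4$-wise independent, or if it is $3$-wise independent and (\ref{criterion}) holds, or if it is pairwise independent and (\ref{Dini}) holds.\\
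(b) If $h\geq0$ and (\ref{criterion}) fails, then $\limsup_nU^*_{n,m}=\infty$ a.s. for some $3$-wise independent sample.
\end{corollary}

\section{Remarks on extending the criterion}\label{sec 5}
For $p\geq3$ and $p<k<2p$, Theorems \ref{thm positive} and \ref{thm negative} decide the question for all kernels with $H_{p-1}\in L\log L$. We do not have an analogue of Theorem \ref{thm criterion} for the remaining kernels. For $k=p$, condition (\ref{Dini}) is the best possible upper bound on the numbers $d(h,2^j)$, but we do not claim that it is necessary for an individual kernel. Finally, our samples consist of independent blocks and are not stationary. We leave open whether they can always be chosen stationary and ergodic.

\section{Proofs}\label{sec 6}

\subsection{Proof of Theorem \ref{thm positive}}
We begin with a reduction that will also serve for Theorem \ref{thm criterion}.

\begin{lemma}\label{lem reduction}
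Let the sample be $(p+1)$-wise independent.\\
(i) For a square integrable kernel $g$, $\operatorname{Var}U_n(g)\leq p^2\|g\|_2^2/(n-p+1)$.\\
(ii) Suppose that, for every integer $M$, the kernel $g=|h|\1(|h|>M)$ satisfies
\begin{equation}\label{dyadic}
\limsup_{j\to\infty}U_{2^j}(g)\leq\int g\quad a.s.
\end{equation}
Then $U_n(h)\to\theta$ a.s.
\end{lemma}

\begin{proof}
(i) For $1\leq r\leq p$, the difference $U_n(g_r)-U_n(g_{r-1})$ is the average, over distinct $i_1,\ldots,i_{r-1}$, of
\[
\frac1{n-r+1}\sum_{i\notin\{i_1,\ldots,i_{r-1}\}}\big(g_r(X_{i_1},\ldots,X_{i_{r-1}},X_i)-g_{r-1}(X_{i_1},\ldots,X_{i_{r-1}})\big).
\]
Two terms of this sum involve $r+1\leq p+1$ observations, and so they are orthogonal. Each has second moment at most $\|g\|_2^2$. Now add over $r$, using the triangle inequality in $L^2$.

(ii) For a bounded kernel $g\geq0$, part (i) and the Borel--Cantelli lemma give $U_{j^2}(g)\to\int g$ a.s. Since $\binom npU_n(g)$ is nondecreasing, the whole sequence converges. Thus the strong law holds for all bounded kernels. The same monotonicity turns (\ref{dyadic}) into $\limsup_nU_n(g)\leq2^p\int g$. Hence
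\[
\limsup_n|U_n(h)-\theta|\leq(2^p+1)\int|h|\1(|h|>M)\quad a.s.,
\]
and we let $M\to\infty$.
\end{proof}

To prove (a), let $g\geq0$ be a kernel, and put
\[
g^{(n)}(x)=g(x)\prod_{\emptyset\neq I\subset\{1,\ldots,p\}}\1\big(g_{|I|}(x_I)\leq n^{|I|}\big),\qquad x_I=(x_i)_{i\in I}.
\]
Then
\[
P\big(U_n(g)\neq U_n(g^{(n)})\big)\leq\sum_{r=1}^pn^r\mu^r(g_r>n^r).
\]
Any two summands involve at most $2p$ observations, so the usual formula for the variance of a $u$-statistic is valid. The $r$th section of $g^{(n)}$ is at most $g_r\1(g_r\leq n^r)$, and therefore
\[
\operatorname{Var}U_n(g^{(n)})\leq C_p\sum_{r=1}^pn^{-r}\int g_r^2\,\1(g_r\leq n^r).
\]
Both right hand sides are summable over $n=2^j$, because each $g_r$ is integrable. As $EU_n(g^{(n)})\leq\int g$, we obtain (\ref{dyadic}).

To prove (b), let $0\leq g\in L\log L$. Then
\[
\sum_jEU_{2^j}\big(g\1(g>2^j)\big)\leq\int g\log_2^+g<\infty,
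\qquad
\sum_j2^{-j}\int g^2\1(g\leq2^j)\leq2\int g.
\]
These two bounds and Lemma \ref{lem reduction}(i) again yield (\ref{dyadic}). $\square$

\subsection{Proof of Theorem \ref{thm negative}}
All our samples are built on the blocks of indices $(n,2n]$, where $n=2^j$. Different blocks are independent, and observations that are not otherwise specified are i.i.d. with law $\mu$. Such a sample is $k$-wise independent as soon as each block is. We shall use the following form of the second Borel--Cantelli lemma.

\begin{lemma}\label{lem BC}
Let $A_j$ be independent events of positive probability with $\sum P(A_j)=\infty$, and let $B_j$ be any events with $P(B_j\mid A_j)\to1$. Then a.s. infinitely many $B_j$ occur.
\end{lemma}

\begin{proof}
Let $s_t=\sum_{j\leq t}P(A_j)$. By Chebyshev's inequality, $s_t^{-1}\sum_{j\leq t}\1_{A_j}\to1$ in probability. Also $s_t^{-1}\sum_{j\leq t}\1_{A_j\setminus B_j}\to0$ in mean. Hence the nondecreasing sequence $\sum_{j\leq t}\1_{B_j}$ tends to infinity in probability, and so a.s.
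\end{proof}

\noindent\emph{Step 1: the part of the kernel used in block $j$.} Replacing $h$ by $-h$ if necessary, assume that $h^+\notin L\log L$. For $n=2^j$ let
\[
g^{(n)}(x)=h(x)\,\1\big(n^{p-1/2}<h(x)\leq n^{p-1/4}\big)\prod_{I\subsetneq\{1,\ldots,p\}}\1\big(H_{|I|}(x_I)\leq n^{1/8}\big),
\]
where $I=\emptyset$ is included, and let $\eta_j=\int g^{(n)}\leq\|h\|_1$.

A number $t>1$ lies in $(n^{p-1/2},n^{p-1/4}]$ for at least $c_p\log t-1$ values of $j$, with $c_p>0$. So, without the product, the integrals would have an infinite sum. The factor belonging to a set $I$ of size $r$ removes a total mass of at most
\[
\sum_{j\geq1}\int H_r\1(H_r>2^{j/8})\leq8\int H_r\log_2^+H_r.
\]
This is finite by the hypothesis and Jensen's inequality. Thus $\sum\eta_j=\infty$.

Put $L_j=\min(j,1+\eta_1+\cdots+\eta_j)$, so that $L_j\to\infty$ and $\sum\eta_j/L_j=\infty$. Call $j$ \emph{active} if $\eta_j\geq j^{-2}$, $L_j\geq2\|h\|_1$ and $n\geq2p$. For active $j$ let $K=K_j=\lceil L_j/\eta_j\rceil$. Then
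\begin{equation}\label{K}
2\leq K\leq j^3+1,\qquad L_j\leq K\eta_j\leq2L_j,\qquad\sum_{j\ \mathrm{active}}1/K_j=\infty.
\end{equation}
In particular, $K$ is at most a power of $\log n$. Limits below are taken along the active $j$.

\medskip\noindent\emph{Step 2: construction of an active block.} Take a pool of i.i.d. variables $Z_{i,a}$ with law $\mu$, where $n<i\leq2n$ and $a\in\mathbb Z_K$. A \emph{transversal} is a set $e=\{(i_1,a_1),\ldots,(i_p,a_p)\}$ with distinct $i_1,\ldots,i_p$, and $\{i_1,\ldots,i_p\}$ is its \emph{support}. Let $Z_e$ be the corresponding $p$ pool variables, and let $\xi_e=g^{(n)}(Z_e)$. Call $e$ an \emph{edge} if $\xi_e>0$. An edge is \emph{isolated} if its support meets the support of no other edge.

Let $V$ be uniform on $\mathbb Z_K$ and independent of the pool. Given the pool and $V$, choose labels $J_i\in\mathbb Z_K$ as follows. For each isolated edge, $(J_{i_1},\ldots,J_{i_p})$ is uniform on the $K^{p-1}$ solutions of
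\[
(J_{i_1}-a_1)+\cdots+(J_{i_p}-a_p)=V.
\]
The remaining labels are uniform, and all these choices are made independently. Set $X_i=Z_{i,J_i}$. Linear constraints are a standard source of $k$-wise independence (cf. Joffe \cite{Joffe} and Pruss \cite{Pruss}). Here their position depends on the pool.

Given the pool and $V$, the labels are independent and uniform on any set of indices that contains no support of an isolated edge. A set of $2p-1$ indices contains at most one such support, and averaging over $V$ makes the labels on that support uniform too. Hence any $2p-1$ labels are jointly uniform and independent of the pool. The block is therefore $(2p-1)$-wise independent, with marginal law $\mu$.

\medskip\noindent\emph{Step 3: the gain on the event $A_j=\{V=0\}$.} Write $P'$ and $E'$ for probability and expectation given $A_j$. This conditioning does not change the law of the pool. If $e'\neq e$, then on $\{\xi_e>0\}$ we have
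\begin{equation}\label{conditional}
E\big(|h(Z_{e'})|\,\big|\,Z_e\big)=H_{|e\cap e'|}(Z_{e\cap e'})\leq n^{1/8},\qquad P(\xi_{e'}>0\mid Z_e)\leq n^{5/8-p}.
\end{equation}
Let $W=\sum_e\xi_e$, let $W'$ be the contribution to $W$ of the edges that are not isolated, and let $\lambda=EW=\binom npK^p\eta_j\geq\binom np$. At most $pK^pn^{p-1}$ transversals have a support that meets the support of a given one. By (\ref{K}) and (\ref{conditional}),
\[
\operatorname{Var}W\leq\lambda\big(n^{p-1/4}+pK^pn^{p-7/8}\big)=o(\lambda^2),\qquad EW'\leq\lambda\,pK^pn^{-3/8}=o(\lambda).
\]

Say that an isolated edge is \emph{selected} if $J_{i_r}=a_r$ for all $r$, and let $G$ be the sum of $\xi_e$ over the selected edges. Under $P'$, given the pool, isolated edges are selected independently with probability $K^{1-p}$. So $G$ has conditional mean $K^{1-p}(W-W')$ and conditional variance at most $n^{p-1/4}K^{1-p}W$. Since $K^{1-p}\lambda\geq L_j\binom np$, Chebyshev's inequality gives
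\begin{equation}\label{gain}
P'\Big(G\geq\tfrac12L_j\tbinom np\Big)\to1.
\end{equation}

\medskip\noindent\emph{Step 4: the other summands.} We have $\binom{2n}pU_{2n}(h)\geq G-R-R'$. Here $R$ is the sum of $|h(X_T)|$ over the $p$-subsets $T$ of $\{1,\ldots,2n\}$ that are not supports of isolated edges of this block, and $R'$ is the same sum over the supports of the isolated edges that are not selected.

On the event that $T$ is not such a support, the labels on $T\cap(n,2n]$ are jointly uniform given the pool and $V$. The earlier blocks are independent of the present one. Hence $E'R\leq\binom{2n}p\|h\|_1$. Each term of $R'$ has the form $|h(Z_{e'})|$, where $e'$ has the same support as some edge $e\neq e'$. By (\ref{conditional}),
\[
E'R'\leq K^pn^{1/8}\sum_eP(\xi_e>0)\leq K^pn^{5/8-p}\lambda=o(n^p).
\]
With (\ref{gain}) and Markov's inequality, this yields $P'(U_{2n}(h)>\sqrt{L_j})\to1$. The events $A_j$ are independent and $P(A_j)=1/K_j$, so Lemma \ref{lem BC} proves the first assertion. The second follows from it and Theorem \ref{thm positive}(b). $\square$

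\subsection{Proof of Theorem \ref{thm Dini}}
Let $N_n(A)$ be the number of $i\leq n$ with $X_i\in A$. Counting tuples of distinct indices, we see that
\begin{equation}\label{count}
\prod_{r=1}^p(N_n(A_r)-p)^+\leq\frac{n!}{(n-p)!}\,U_n(\1_{A_1\times\cdots\times A_p})\leq\prod_{r=1}^pN_n(A_r).
\end{equation}

(a) We approximate as in Theorem 3.1 of \cite{DGV}. By (\ref{count}), Chebyshev's inequality and bounded convergence, $U_n(f)\to\int f$ in mean when $f$ is the indicator of a product set. These indicators span a dense subspace of $L^1(\mu^p)$, and $E|U_n(f)|\leq\|f\|_1$ for every $f$. The claim follows.

(b) Since $d(h,M)$ is nonincreasing in $M$, we can choose $g^{(j)}\in\mathcal G_{2^{j/4}}$ with $\sum_j\|h-g^{(j)}\|_1<\infty$. Then $U_{2^j}(|h-g^{(j)}|)\to0$ a.s., and so
\[
\max_{2^{j-1}<n\leq2^j}|U_n(h)-U_n(g^{(j)})|\to0\quad a.s.
\]
Let $\Delta_j$ be the maximum of $|N_n(A)/(n\mu(A))-1|$ over $2^{j-1}<n\leq2^j$ and over the cells $A$ of the partition that belongs to $g^{(j)}$. The Rademacher--Menshov inequality states that $E\max_{n\leq2^j}(\sum_{i\leq n}Y_i)^2\leq(j+1)^2\sum_{i\leq2^j}EY_i^2$ for orthogonal $Y_i$. It gives
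\[
E\Delta_j^2\leq4(j+1)^22^{-j}\sum_A\frac1{\mu(A)}\leq4(j+1)^22^{-j/2}.
\]
Thus $\Delta_j\to0$ a.s. Moreover $n\mu(A)\geq2^{3j/4-1}$. By (\ref{count}), a.s.
\[
U_n(\1_{A_1\times\cdots\times A_p})=(1+o(1))\,\mu(A_1)\cdots\mu(A_p),
\]
uniformly in these $n$ and these cells. Hence $|U_n(g^{(j)})-\int g^{(j)}|\leq o(1)\|g^{(j)}\|_1$, which proves (b).

(c) By Cauchy's condensation test, the series still diverges if $\varepsilon_j$ is replaced by $\min(\varepsilon_j,4^{-p}/j)$. Do so, and put $b_l=\varepsilon_{(p+1)2^l}$ for $l\geq1$. Then $b_l\downarrow0$ and $\sum2^lb_l=\infty$. Consequently $\sum2^l(b_l-b_{l+1})=\infty$.

Let $q=q_l=2^{2^l}$, and identify the first $(p+1)2^l$ binary digits of $x$ with a vector $\pi_l(x)\in\mathbb F_q^{p+1}$. The span of $p$ independent uniform vectors of this space is a hyperplane with probability at least $1/2$, and it is any given hyperplane with probability at most $q^{-p}$. So there is a family $\mathcal F_l$ of hyperplanes such that the kernel
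\[
h^{(l)}(x_1,\ldots,x_p)=\1\big(\operatorname{span}(\pi_l(x_1),\ldots,\pi_l(x_p))\in\mathcal F_l\big)
\]
has integral $\eta_l\in[b_l-b_{l+1}-q_l^{-p},\,b_l-b_{l+1}]$. In particular $\sum2^l\eta_l=\infty$. Put $h=\sup_lh^{(l)}$. Then $\theta\leq b_1\leq4^{-p}$. The supremum over those $l$ with $(p+1)2^l\leq j$ belongs to $\mathcal G_{2^j}$, and hence
\[
d(h,2^j)\leq\sum_{l:\,(p+1)2^l>j}\eta_l\leq\varepsilon_j.
\]

For the sample we use the polynomial construction of Joffe \cite{Joffe}. If $2^{l-1}<j\leq2^l$, then $n=2^j\leq q$, so there are distinct elements $t_i\in\mathbb F_q$, $n<i\leq2n$. Let $C_0,\ldots,C_{p-1}$ be independent and uniform on $\mathbb F_q^{p+1}$. Set
\[
\pi_l(X_i)=C_0+t_iC_1+\cdots+t_i^{p-1}C_{p-1},
\]
and let all later digits be independent and fair. Vandermonde matrices are invertible. Therefore any $p$ of the vectors $\pi_l(X_i)$ are independent and uniform, and they have the same span as $C_0,\ldots,C_{p-1}$. With probability $\eta_l$ this span lies in $\mathcal F_l$, and then $U_{2n}(h)\geq\binom np/\binom{2n}p$. These events are independent for different $j$, and their probabilities add up to $\sum_l2^{l-1}\eta_l=\infty$. Thus $\limsup_nU_n(h)\geq2^{-p}>\theta$ a.s. $\square$

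\subsection{Proof of Theorem \ref{thm criterion}: sufficiency}
Clearly (i) implies (ii). Here we prove that (iii) implies (i). Write $\bar f(x)=\int f(x,y)\,d\mu(y)$. The following inequality takes the place of the variance formula, which would need four independent observations.

\begin{lemma}\label{lem three halves}
Let the sample be $3$-wise independent, and let $0\leq f(x,y)\leq v(x)$, where $0<v\leq B$. Put $D_n(f)=U_n(f)-n^{-1}\sum_{i\leq n}\bar f(X_i)$. Then
\[
E\big(D_n(f)^+\big)^{3/2}\leq\|f\|_1\Big(\frac{\|v\|_1+2B/n}{n-1}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $D_n(f)=n^{-1}\sum_i\zeta_i$, where
\[
\zeta_i=\frac1{n-1}\sum_{i'\neq i}\big(f(X_i,X_{i'})-\bar f(X_i)\big).
\]
Given $X_i$, the terms of $\zeta_i$ are orthogonal. So $E(\zeta_i^2\mid X_i)\leq v(X_i)\bar f(X_i)/(n-1)$. Put
\[
Y=\frac1n\sum_i\frac{\zeta_i^2}{v(X_i)},\qquad Q=\frac1n\sum_iv(X_i).
\]
Then $EY\leq\|f\|_1/(n-1)$. Each $f(X_i,X_{i'})$ is independent of each term of $Q$ except two, whence
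\[
E\big(Q\,U_n(f)\big)\leq\|f\|_1(\|v\|_1+2B/n).
\]
Now $D_n(f)^2\leq YQ$ by the Cauchy--Schwarz inequality, and $D_n(f)^+\leq U_n(f)$. Thus $(D_n(f)^+)^{3/2}\leq Y^{1/2}(Q\,U_n(f))^{1/2}$. A second application of the Cauchy--Schwarz inequality completes the proof.
\end{proof}

By Lemma \ref{lem reduction} it suffices to prove (\ref{dyadic}) for a kernel $g$ with $0\leq g\leq|h|$. By (\ref{criterion}) there are functions $u_j\geq0$ with $\int u_j\leq2^j$ such that
\[
r_j(x,y)=\big(g(x,y)\wedge4^j-u_j(x)-u_j(y)\big)^+
\]
satisfies $\sum_j\int r_j<\infty$. Truncation of $u_j$ at $4^j$ does not change $r_j$, so we assume that $u_j\leq4^j$. Let
\[
v_j=4u_j+2^j,\qquad\tau(x,y)=\min\{j\geq1:\ g(x,y)\leq v_j(x)\vee v_j(y)\}<\infty.
\]

First consider the set $\{\tau>j\}$. On it $u_j(x)+u_j(y)\leq g(x,y)/2$. Hence $g\1(\tau>j,\ g\leq4^j)\leq2r_j$. Also $\sum_j4^j\mu^2(g>4^j)<\infty$. It follows that
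\begin{equation}\label{late}
U_{2^j}\big(g\1(\tau>j)\big)\to0\quad a.s.
\end{equation}

To treat the set $\{\tau\leq j\}$, define
\[
f_l(x,y)=g(x,y)\,\1(\tau(x,y)=l)\,\big[\1(v_l(x)\geq v_l(y))+\1(v_l(x)>v_l(y))\big].
\]
The symmetrization of $f_l$ is $g\1(\tau=l)$, so that $\sum_l\|f_l\|_1=\int g$. Moreover $f_l(x,y)\leq2v_l(x)$, where $\|2v_l\|_1\leq10\cdot2^l$ and $2v_l\leq10\cdot4^l$. For $l\leq j$, Lemma \ref{lem three halves} gives
\[
E\big(D_{2^j}(f_l)^+\big)^{3/2}\leq8\,\|f_l\|_1\,2^{-(j-l)/2}.
\]
By Minkowski's inequality, $T_j=\sum_{l\leq j}D_{2^j}(f_l)^+$ satisfies
\[
\big(ET_j^{3/2}\big)^{2/3}\leq4\sum_{l\leq j}\|f_l\|_1^{2/3}\,2^{-(j-l)/3}.
\]
The right hand side is the convolution of a sequence in $\ell^{3/2}$ with one in $\ell^1$, and so it lies in $\ell^{3/2}$. Hence $\sum_jET_j^{3/2}<\infty$, and $T_j\to0$ a.s. Finally, with $F=\sum_l\bar f_l$,
\[
U_{2^j}\big(g\1(\tau\leq j)\big)\leq T_j+2^{-j}\sum_{i\leq2^j}F(X_i).
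\]
By Etemadi's theorem \cite{Etemadi}, the last average tends a.s. to $\int F=\int g$. Together with (\ref{late}), this proves (\ref{dyadic}). $\square$

\subsection{Proof of Theorem \ref{thm criterion}: necessity}
Assume that (\ref{criterion}) fails. We construct a sample for which (ii) fails.

\medskip\noindent\emph{Step 1: enlarging the constraint.} Define $\delta_M(g,n)$ as in (\ref{delta}), but with the constraint $\int u\leq Mn$. For $M=2^{a-1}$, adding the functions $u$ used for $h^+$ and for $h^-$ shows that
\[
\delta(|h|,2^an)\leq\delta_M(h^+,n)+\delta_M(h^-,n)+\int\big(|h|\wedge4^an^2-|h|\wedge n^2\big).
\]
The sum of the last term over $n=2^j$ telescopes and is at most $a\|h\|_1$. Since $\delta_M$ is nonincreasing in $M$, one of $h^+$ and $h^-$, say $g=h^+$, satisfies $\sum_j\delta_M(g,2^j)=\infty$ for every $M$. So there are numbers $L_j\to\infty$, with $L_j\geq\max(1,2\|h\|_1)$, such that
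\begin{equation}\label{diverge}
\sum_j\delta_j/L_j=\infty,\qquad\text{where }\delta_j:=\delta_{L_j^2}(g,2^j).
\end{equation}
Indeed, keep $L_j$ constant until the partial sum has grown by $1$, raise it by $1$, and repeat. Call $j\geq2$ \emph{active} if $\delta_j>0$. Fix an active $j$, and write $n=2^j$ and $L=L_j$.

\medskip\noindent\emph{Step 2: duality.} Fan's minimax theorem \cite{Fan} allows us to interchange an infimum over a convex set with a maximum over a compact convex set, provided that the function is affine in each variable and continuous in the second. The symmetric functions $\varphi$ with $0\leq\varphi\leq1$ form a weak$^*$ compact convex subset of $L^\infty(\mu^2)$. Therefore
\begin{align*}
\delta_j&=\inf_u\max_\varphi\iint\big(g(x,y)\wedge n^2-u(x)-u(y)\big)\varphi(x,y)\,d\mu(x)\,d\mu(y)\\
&=\max_\varphi\Big\{\int(g\wedge n^2)\varphi-2L^2n\|\bar\varphi\|_\infty\Big\}.
\end{align*}
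Take a maximizer $\varphi$. We may assume that it vanishes where $h\leq0$. Put
\[
\eta=\int(g\wedge n^2)\varphi,\qquad\rho=\|\bar\varphi\|_\infty,\qquad K=\lceil L/\eta\rceil,\qquad N=Kn.
\]
Then $\delta_j\leq\eta\leq\|h\|_1$ and $\rho\leq\eta/(2L^2n)$, so that
\begin{equation}\label{parameters}
K\geq2,\qquad L\leq K\eta\leq2L,\qquad N\rho\leq1/L.
\end{equation}

\medskip\noindent\emph{Step 3: construction of an active block.} Take a pool of i.i.d. variables $Z_1,\ldots,Z_N$ with law $\mu$. Given the pool, declare each pair $e=\{a,b\}$ an \emph{edge}, independently, with probability $\varphi(Z_a,Z_b)$. An edge is \emph{isolated} if it meets no other edge. Let $N_0$ be the number of vertices that lie on no isolated edge. Match these $N_0$ vertices uniformly at random. Together with the isolated edges, this gives a perfect matching $\mathcal M$ of $\{1,\ldots,N\}$.

Let $A_j$ be an event that is independent of all this, with
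\begin{equation}\label{prob A}
P(A_j)=\frac{n-1}{N-1}\geq\frac1{2K}\geq\frac{\delta_j}{4L}.
\end{equation}
On $A_j$, choose $n/2$ pairs of $\mathcal M$ uniformly at random and take both members of each. Off $A_j$, choose $n$ pairs uniformly at random and take one random member of each. The latter is possible because $N\geq2n$. In both cases list the $n$ chosen vertices in uniformly random order as $J_{n+1},\ldots,J_{2n}$, and set $X_i=Z_{J_i}$.

Condition on the pool, the edges and $\mathcal M$. The joint law of any three of the $J_i$ is invariant under the group of permutations of $\{1,\ldots,N\}$ that preserve $\mathcal M$. This group has four orbits on the ordered triples of distinct vertices, determined by which two entries, if any, are partners in $\mathcal M$. Two given $J_i$ are partners with probability $P(A_j)/(n-1)=1/(N-1)$, exactly as for a uniform triple. Hence any three of the $J_i$ form a uniform triple of distinct vertices, independent of the pool. The block is therefore $3$-wise independent, with marginal law $\mu$.

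\medskip\noindent\emph{Step 4: the gain on $A_j$.} Write $P'$ and $E'$ for probability and expectation given $A_j$. Let $\xi_e=(g(Z_e)\wedge n^2)\1(e\text{ is an edge})$ and $W=\sum_e\xi_e$, and let $W'$ be the contribution to $W$ of the edges that are not isolated. Then
\[
\lambda:=EW=\tbinom N2\eta,\qquad\lambda/K\geq Ln^2/4.
\]
Given $Z_e$ and the status of $e$, the expected number of other edges that meet $e$ is at most $2N\rho\leq2/L$, by (\ref{parameters}). Consequently, as $j\to\infty$ along the active indices,
\[
\operatorname{Var}W\leq(1+2/L)n^2\lambda=o(\lambda^2),\qquad EW'\leq2\lambda/L=o(\lambda).
\]
Let $G$ be the sum of $\xi_e$ over the chosen isolated edges. Under $P'$, each pair of $\mathcal M$ is chosen with probability $1/K$, and these events are negatively correlated. So $G$ has conditional mean $(W-W')/K$ and conditional variance at most $n^2W/K$. Since $L\to\infty$, Chebyshev's inequality gives
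\begin{equation}\label{gain 2}
P'(G\geq Ln^2/8)\to1.
\end{equation}

\medskip\noindent\emph{Step 5: the other summands.} On every edge we have $h(Z_e)\geq\xi_e$. Thus $\binom{2n}2U_{2n}(h)\geq G-R-R'$ on $A_j$. Here $R'$ is the sum of $|h(Z_e)|$ over the chosen pairs of $\mathcal M$ that are not isolated edges. The term $R$ is the sum of $|h(X_i,X_{i'})|$ over all $i<i'\leq2n$, except the pairs of the present block for which $J_i$ and $J_{i'}$ are partners.

Under $P'$, given the pool and $\mathcal M$, each $J_i$ is uniform. Also, $(J_i,J_{i'})$ equals a given ordered pair of nonpartners with probability at most $1/(N(N-2))\leq2/(N(N-1))$. The earlier blocks are independent of the present one. Hence $E'R\leq2\binom{2n}2\|h\|_1$.

Next, $E(N-N_0)\leq N^2\rho\leq N/L$, so that $P'(N_0<N/2)\leq2/L$. Given the pool and the edges, a pair is added in the completion of the matching with probability at most $1/(N_0-1)$. Therefore
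\[
E'\big(R'\1(N_0\geq N/2)\big)\leq\binom N2\frac{\|h\|_1}{K(N/2-1)}\leq2n\|h\|_1.
\]
These bounds and (\ref{gain 2}) give $P'(U_{2n}(h)>\sqrt{L_j})\to1$. By (\ref{diverge}), (\ref{prob A}) and Lemma \ref{lem BC}, $\limsup_nU_n(h)=\infty$ a.s. Thus (ii) implies (iii), and Theorem \ref{thm criterion} is proved. $\square$

\subsection{Proof of Corollary \ref{cor entropy}}
The hypothesis is unaffected when $f$ is multiplied by a positive constant, so let $\int f=1$. Take $u=nf$ in (\ref{delta}), and write $s=f(x)+f(y)$. The integrand is at most $|h|$, and it vanishes unless $s<n<|h|/s$. At most $1+\log_2^+(|h|/s^2)$ powers of $2$ lie in this range. Hence (\ref{criterion}) holds. $\square$

\subsection{Proof of Corollary \ref{cor bootstrap}}
For $0<\varepsilon<1$, Chernoff's bound for the binomial law gives
\[
P\Big(\max_{i\leq n}\Big|\frac{nw_i^{(n)}}m-1\Big|>\varepsilon\Big)\leq2n\exp\Big(-\frac{\varepsilon^2m}{3n}\Big),
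\]
which is summable in $n$. Hence, a.s., $w_i^{(n)}w_j^{(n)}/(m(m-1))=(1+o(1))/(n(n-1))$ uniformly in $i\neq j$, and so
\[
|U^*_{n,m}-U_n(h)|\leq o(1)\,U_n(|h|)\quad a.s.
\]
Each hypothesis in (a) passes from $h$ to $|h|$, since $d(|h|,M)\leq d(h,M)$. Part (a) now follows from Theorems \ref{thm positive}, \ref{thm Dini} and \ref{thm criterion}. For $h\geq0$ we have $U^*_{n,m}=(1+o(1))U_n(h)$ a.s., and (b) follows from Theorem \ref{thm criterion}. $\square$

\begin{thebibliography}{99}

\bibitem{Aaronson} Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for $L$- and $U$-statistics. \emph{Trans. Amer. Math. Soc.} \textbf{348}, 2845--2866.

\bibitem{Arcones} Arcones, M. A. (1998). The law of large numbers for $U$-statistics under absolute regularity. \emph{Electron. Comm. Probab.} \textbf{3}, 13--19.

\bibitem{Berk} Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} \textbf{37}, 51--58.

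\bibitem{CN} Cs\"{o}rg\H{o}, M. and Nasari, M. M. (2012). Asymptotics of randomly weighted $u$- and $v$-statistics: application to bootstrap. arXiv:1210.2757.

\bibitem{DGV} Dehling, H., Giraudo, D. and Voln\'{y}, D. (2023). Some remarks on the ergodic theorem for $U$-statistics. arXiv:2302.04539.

\bibitem{Etemadi} Etemadi, N. (1981). An elementary proof of the strong law of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{55}, 119--122.

\bibitem{Fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} \textbf{39}, 42--47.

\bibitem{Hoeffding} Hoeffding, W. (1961). The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

\bibitem{Joffe} Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.} \textbf{2}, 161--162.

\bibitem{KM} Korman, J. and McCann, R. J. (2015). Optimal transportation with capacity constraints. \emph{Trans. Amer. Math. Soc.} \textbf{367}, 1501--1521.

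\bibitem{LZ} Lata{\l}a, R. and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for $U$-statistics. \emph{Ann. Probab.} \textbf{28}, 1908--1924.

\bibitem{Marstrand} Marstrand, J. M. (1970). On Khinchin's conjecture about strong uniform distribution. \emph{Proc. London Math. Soc.} (3) \textbf{21}, 540--556.

\bibitem{Pruss} Pruss, A. R. (1998). A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT. \emph{Probab. Theory Related Fields} \textbf{111}, 323--332.

\bibitem{Zhang} Zhang, C.-H. (1999). Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized $U$-statistics. \emph{Ann. Probab.} \textbf{27}, 432--453.

\end{thebibliography}

\end{document}
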